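\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Gen}{\mathsf{Gen}}
\newcommand{\Wat}{\mathsf{Wat}}
\newcommand{\Ver}{\mathsf{Ver}}
\newcommand{\Rec}{\mathsf{Rec}}
\newcommand{\Sign}{\mathsf{Sign}}
\newcommand{\Open}{\mathsf{Open}}
\newcommand{\Embed}{\mathsf{Embed}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\Chain}{\mathsf{Chain}}
\newcommand{\Steg}{\mathsf{Steg}}
\newcommand{\RDS}{\mathsf{RDS}}
\newcommand{\DSS}{\mathsf{DSS}}
\newcommand{\Resp}{\mathsf{Response}}
\newcommand{\Ham}{\mathsf{Ham}}
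\newcommand{\EBC}{\mathsf{EBC}}
\newcommand{\done}{\mathsf{done}}
\newcommand{\sk}{\mathsf{sk}}
\newcommand{\vk}{\mathsf{vk}}
\newcommand{\pk}{\mathsf{pk}}
\newcommand{\bits}{\{0,1\}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\HBZ}{H_2^{\mathsf{BZ}}}
\newcommand{\poly}{\mathrm{poly}}

\title{Unforgeable and Recoverable Watermarks:\\ A Short Proof via Distinct Payloads}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A watermark can support attribution only if it survives small edits and cannot be attached to unrelated text. Lin, Shahabi, and Song (2026) showed that robust steganography and robust signatures combine into an undetectable language model watermark with both properties. With recoverable signatures, the detector can also restore the text that was edited.

We give a short proof of their theorem, for the same construction, arbitrary closeness predicates, and the same parameters. It rests on one invariant: with overwhelming probability, the scheme never embeds the same message twice. Each embedded message therefore identifies its block, and every accepted chain must follow a single response. One argument covers two-block verification, chain verification, and recovery, and it does not need the unique-signature hypothesis of the original proof. We also derive the Hamming instantiations without property-preserving or collision-resistant hashing.
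\end{abstract}

\section{Introduction}

When a detector attributes a passage to a language model, one wants to know that the model wrote something close to it, and ideally to see what the model wrote. Both questions should have reliable answers even when the passage comes from someone who has studied many watermarked outputs and has access to the detector.

\paragraph{Watermarking guarantees.}
A watermark is \emph{undetectable} if observers without the keys cannot tell it is present, and \emph{robust} if lightly edited outputs are still detected. Lin, Shahabi, and Song~\cite{LSS26} formulated two further guarantees that are compatible with robustness. \emph{Unforgeability} says that any detected text contains an approximate copy of a real output. \emph{Recoverability} asks the detector to return the original of that copy.

\paragraph{The chain construction.}
Their scheme writes a response in blocks of $n$ bits, each hiding a message that we call its \emph{payload}. The first payload is random. Each later payload is a \emph{robust signature} of the preceding block, meaning a signature that remains valid when the block is slightly changed. The detector extracts a payload from each block and checks it against the block before.

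The main difficulty is splicing. Signature security shows that each checked block is close to some signed block. One must still show that these signed blocks are consecutive and belong to one response. Otherwise an attacker could assemble real fragments into a passage that the model never wrote, and the detector would present it as an original.

\subsection{Our results}

We give a simpler proof of the general watermarking theorem~\cite[Theorem~1.5]{LSS26}, covering all three of its formal versions (Theorems~6.1 and~6.2 and Corollary~6.4 there).

\begin{theorem}[General watermarking framework, informal version of Theorem~\ref{thm:main}]
Fix a language model and a closeness predicate $\Phi$. Suppose we have $\Phi$-robust block steganography, with secret or public key, and $\Phi$-robust signatures that fit in its payloads. Then the chain construction is undetectable, and in the same key setting, for every $r\ge2$:
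\begin{itemize}
\item the $r$-block detector accepts any text containing a blockwise close copy of $r$ consecutive blocks of a response;
\item any text it accepts contains such a copy of $r-1$ consecutive blocks of a response.
\end{itemize}
If the signatures are recoverable, the recovery algorithm returns the original of every such copy except for its last block, and everything it returns is the original of a copy.
\end{theorem}

The statements in~\cite{LSS26} about chains and recovery also assume that the signature scheme has \emph{unique signatures}. Our proof does not use this hypothesis. It relies only on the definitions of the two primitives.

\paragraph{Instantiating the framework.}
To reach the concrete watermarks of~\cite{LSS26} without using any of their lemmas, we also construct both primitives for Hamming distance. A syndrome together with an ordinary signature is already a recoverable signature (Theorem~\ref{thm:sig}). Known steganography, analyzed in Appendix~\ref{app:steg}, then gives the secret key and public key watermarks (Corollaries~\ref{cor:sk} and~\ref{cor:pk}).

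\subsection{Related work}

\paragraph{Watermarking and steganography.}
The definitions, the watermark construction, and the main theorem are due to Lin, Shahabi, and Song~\cite{LSS26}. Theirs is the only earlier proof we know. Undetectability was defined by Christ, Gunn, and Zamir~\cite{CGZ24}. Hiding a signature of earlier text in later text appears in work of Fairoze et al.~\cite{FGJ23} and of Christ and Gunn~\cite{CG24}. The steganography we use comes from these two papers, from the ideal pseudorandom codes of Alrabiah et al.~\cite{AAC24}, and from the rejection sampler of Hopper, Langford, and von Ahn~\cite{HLA02}.

\paragraph{Sketches and list decoding.}
The signatures of~\cite{LSS26} authenticate a property-preserving hash~\cite{BLV19,HLTW22}, or a sketch made of a syndrome and a collision-resistant hash~\cite{DORS08}. We keep the syndrome and let the signature select the right entry of the decoded list. That way of sieving a list is due to Micali, Peikert, Sudan, and Wilson~\cite{MPSW10}, and Theorem~\ref{thm:sig} adapts their idea.

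\paragraph{Chaining arguments.}
Tracing a collision backward along a chain is familiar from iterated hashing~\cite{Dam89,Mer89}. Our contribution is the observation that such a backward step is available here with no collision assumption, because the steganographic decoder supplies it.

\section{Technical Overview}

\subsection{Payloads as addresses}

Suppose that all payloads are distinct, so that each serves as the address of its block. Take three successive blocks $u,v,w$ of an accepted chain. The check on $(u,v)$ shows that $u$ is close to a real block $y$, and that $v$ decodes to the address of the successor of $y$. The check on $(v,w)$ shows that $v$ is close to a real block $y'$, so $v$ decodes to the address of $y'$. Hence $y'$ is the successor of $y$, which rules out splicing.

To see why payloads are distinct, consider the first repetition. A fresh random payload is unlikely to cause it, so it occurs when the signature of some block $y$ equals an old payload. That old payload was then a valid signature for $y$ \emph{before $y$ was signed}. By unforgeability, $y$ is close to an earlier block. But $y$ decodes to its own payload and also to the payload of that earlier block. These two payloads are therefore equal, which is an earlier repetition.

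\subsection{Discussion}

\paragraph{What becomes simpler.}
The proof in~\cite{LSS26} looks for the place where a suffix of an accepted chain stops agreeing with a response. It then distinguishes whether the break is at the start of a response, and otherwise whether it yields a forgery or a violation of uniqueness. This is done once for verification (Theorem~6.2 and Lemma~6.3) and again, with a further case split, for recovery (Corollary~6.4 and Lemma~6.5). The two arguments use five auxiliary families of events, and uniqueness has to be proved separately for the signature scheme.

The distinctness invariant replaces all of this. It concerns only the honestly generated blocks, so it is proved once, without reference to the attacker's final text or the chain length. The start of a response needs no separate treatment when a chain is checked, since its payload differs from every signature. For two-block verification alone there is nothing to splice, and our argument specializes to theirs.

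\paragraph{Scope.}
We do not revisit the transformation from general property-preserving hashes to robust signatures in~\cite{LSS26}, or their lower bound for sketches. The watermarking results below need neither.

\section{Watermarking definitions}

\paragraph{Notation.}
The security parameter is $\lambda$. Sizes are polynomial in $\lambda$, and adversaries run in probabilistic polynomial time (PPT). An event has \emph{overwhelming} probability if its complement has negligible probability. We write $[r]=\{1,\dots,r\}$ and $H_2$ for binary entropy. Keys are omitted from algorithm inputs when they are clear.

\paragraph{Language models and blocks.}
A language model is an efficiently computable map $Q:\bits^*\to[0,1]$ giving the probability that the next bit is $1$. Sampling $\ell$ bits after a context $\pi$ gives $\Resp_\ell(\pi)$. Sampling up to the end token $\done$ gives $\Resp(\pi)$, which has polynomial length. We cut responses into $n$-bit blocks from the left. As in the algorithms of~\cite{LSS26}, $\done$ is taken to lie within one block. That block is truncated before the token, and the blocks preceding it are the \emph{full blocks} of the response.

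\paragraph{Predicates.}
Let $\Phi$ be any efficiently computable predicate on pairs of blocks, and write $u\sim y$ for $\Phi(u,y)=1$. For example, $\Ham_\delta$ holds when the blocks differ in at most $\delta n$ positions. The every-block-close predicate $\EBC=\EBC[\Phi,n]$ holds for $(\zeta^*,Y)$ if $\zeta^*$ consists of $n$-bit blocks $u_1,\dots,u_r$ and $Y$ has consecutive full blocks $v_1,\dots,v_r$ with $u_j\sim v_j$ for all $j$.

\subsection{Watermarking}

A watermarking scheme has a key generator $(\vk,\sk)\gets\Gen(1^\lambda)$, an algorithm $\Wat(\sk,x)$ that answers prompts, and a detector. The detector is either $\Ver(\vk,\zeta)$, which returns a bit, or $\Rec(\vk,\zeta)$, which returns a list of strings. The scheme is \emph{undetectable} if no PPT algorithm without the keys distinguishes the oracles $\Wat_\sk$ and $\Resp$ with non-negligible advantage.

\begin{definition}[Security, {\cite[Definitions 3.4--3.7]{LSS26}}]\label{def:wm}
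An adversary queries $\Wat_\sk$ and outputs a text $\zeta$. It receives $\vk$ in the \emph{public key} setting, and a detector oracle in the \emph{secret key} setting. A substring $\zeta^*$ of $\zeta$ is a \emph{copy from $Y$} if $Y$ is one of the responses received and $\EBC(\zeta^*,Y)=1$. Each property below must hold with overwhelming probability against every PPT adversary. A scheme with detector $\Ver$ is
\begin{itemize}
\item \emph{$(\EBC,a)$-robust} if $\Ver$ accepts whenever $\zeta$ contains a copy of length $a$;
\item \emph{$(\EBC,a)$-unforgeable} if $\Ver$ accepts only when $\zeta$ contains a copy of length $a$.
\end{itemize}
A scheme with detector $\Rec$ is
\begin{itemize}
\item \emph{$(\EBC,a,b)$-robust} if, for every response $Y$ and every copy $\zeta^*$ from $Y$ of length at least $a$, the list contains a substring of $Y$ of length $|\zeta^*|-b$;
\item \emph{$(\EBC,a)$-unforgeable} if every listed $\xi$ has length at least $a$ and is a substring of a response from which $\zeta$ contains a copy of length $|\xi|$.
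\end{itemize}
\end{definition}

\section{Preliminaries}

The next three notions are needed only for the Hamming instantiations.

\paragraph{Digital signatures.}
An ordinary signature scheme is \emph{correct}: honest signatures always verify. It is \emph{strongly unforgeable} if a PPT adversary with the public key and a signing oracle has negligible probability of producing a valid message--signature pair that the oracle did not issue.

\paragraph{List-decodable codes.}
An \emph{$(n,s,\delta)$-code} is an efficiently constructible matrix $M\in\mathbb F_2^{s\times n}$, together with a polynomial time algorithm that lists all elements of $\ker M$ within distance $\delta n$ of a given word. Put
\[
\HBZ(\delta)=H_2(\delta)+\delta\int_0^{1-H_2(\delta)}\frac{dx}{H_2^{-1}(1-x)},
\]
so that $1-\HBZ(\delta)$ is the Blokh--Zyablov rate.

\begin{fact}\label{fact:codes}
For all large $n$ there are $(n,s,\delta)$-codes with
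\begin{enumerate}
\item[(a)] $s\le\rho n$, for any constants $\delta\in(0,1/2)$ and $\rho>\HBZ(\delta)$ (\cite{GR09}; see also \cite[Fact~2.12]{HLTW22});
\item[(b)] $s\le\delta n\lceil\log_2(n+1)\rceil$, for any $\delta<1/2$ (shortened BCH codes~\cite{MS77}).
\end{enumerate}
\end{fact}

\paragraph{Pseudorandom codes.}
An \emph{ideal pseudorandom code} (PRC) with rate $\rho$ and error rate $\delta_0$ is a keyed code from $\rho n$ bits to $n$ bits whose encoding and decoding oracles are computationally indistinguishable from the following pair. The ideal encoder returns a fresh uniform word. The ideal decoder returns the message of a random previously issued word within distance $\delta_0n$ of its input, or $\bot$ if there is none. Under subexponential hardness of LPN, ideal PRCs of constant rate exist for every constant $\delta_0<1/4$~\cite[Corollary~5]{AAC24}.

\subsection{Block steganography}

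\begin{definition}[Robust block steganography, {\cite[Section 4.2]{LSS26}}]\label{def:steg}
A block steganography scheme for $Q$, with message size $k$ and block size $n$, has a key generator and algorithms $\Embed(\sk,\pi,m)\in\bits^n$ and $\Dec(\vk,u)\in\bits^k\cup\{\bot\}$. Without the keys, the oracle $\Embed_\sk$ must be computationally indistinguishable from $(\pi,m)\mapsto\Resp_n(\pi)$.

Consider a PPT adversary that queries $\Embed_\sk$, has either $\vk$ (public key) or a $\Dec_\vk$ oracle (secret key), and outputs $u$. The scheme is \emph{$\Phi$-robust} if for every such adversary, with overwhelming probability, $\Dec(u)=m$ for every query $(\pi,m)$ whose answer $y$ satisfies $u\sim y$.
\end{definition}

\section{Robust and Recoverable Digital Signatures}

We use one notation for the two kinds of signatures. For a \emph{robust} scheme, $\Open(\pk,u,\sigma)$ is the verifier, with rejection written as $\bot$, and we put $f(y)=1$. For a \emph{recoverable} scheme, $\Open$ is the recovery algorithm and $f(y)=y$.

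\begin{definition}[Robust and recoverable signatures, {\cite[Definitions 4.1, 5.1, 5.2]{LSS26}}]\label{def:rds}
Let $(\Gen,\Sign,\Open)$ be a signature scheme, correct in the sense that $\Open(y,\Sign(y))\ne\bot$ with overwhelming probability for any $y$ generated efficiently and independently of the keys. Consider a PPT adversary that has $\pk$ and a signing oracle and outputs $(u,\sigma)$. The scheme is \emph{$\Phi$-robust}, respectively \emph{$\Phi$-recoverable}, if for every such adversary, with overwhelming probability:
\begin{enumerate}
\item[(i)] $\Open(u,\sigma)=f(y)$ for every query $y$ that was answered with $\sigma$ and satisfies $u\sim y$;
\item[(ii)] $\Open(u,\sigma)=\bot$ if there is no such query.
\end{enumerate}
\end{definition}

\begin{remark}[Correctness]
Correctness is part of the definition of a signature scheme in~\cite{LSS26}. We have stated a weak form of it, counting any recovery other than $\bot$ as acceptance. When every block is close to itself, it already follows from~(i). We use it only for the unforgeability of chains longer than two blocks, in verification and in recovery.
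\end{remark}

\subsection{Instantiating Hamming signatures}

\begin{theorem}[Recoverable signatures from syndromes]\label{thm:sig}
Given an $(n,s,\delta)$-code $M$ and a strongly unforgeable scheme $\DSS$ with $n$-bit messages and $\kappa$-bit signatures, there is a $\Ham_\delta$-recoverable scheme with $n$-bit messages and $(s+\kappa)$-bit signatures.
\end{theorem}

\begin{proof}
Use the keys of $\DSS$, and sign $y$ by $(My,\DSS.\Sign(y))$. To compute $\Open(u,(z,\tau))$, list all $y$ with $My=z$ within distance $\delta n$ of $u$. This is done by solving $Mw=z$, list decoding $u\oplus w$, and adding $w$ to each result. Return the first listed $y$ for which $\DSS$ accepts $(y,\tau)$, or $\bot$ if there is none.

Every query that is close to $u$ and was answered with $(z,\tau)$ is listed and accepted. In particular the scheme is correct. Conversely, the list has polynomial size, so by strong unforgeability every accepted entry is such a query, with overwhelming probability. This proves~(ii).

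For~(i), it remains to show that no $\tau$ is issued for two different messages. Consider the first query $y$ that receives a $\tau$ already issued for another message. The pair $(y,\tau)$ is valid and has not been issued before. A forger can guess the two queries and output this pair without making the later one, so the event has negligible probability.
\end{proof}

The assumptions in~\cite{LSS26}, a collision-resistant hash and a strongly unforgeable scheme with $\kappa$-bit signatures, provide our $\DSS$ by hashing before signing.

\section{Recoverable, Robust, and Unforgeable Watermarking}

Section~\ref{sec:main} proves the general theorem, and Section~\ref{sec:inst} applies it to Hamming distance.

\subsection{Verification and recovery}\label{sec:main}

\begin{theorem}[General watermarking framework]\label{thm:main}
Let $Q$ be any language model, $\Phi$ any predicate, and $k,n=\poly(\lambda)$. Suppose that:
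\begin{itemize}
\item $\Steg$ is a secret or public key $\Phi$-robust block steganography scheme for $Q$, with message size $k$ and block size $n$;
\item $\RDS$ is a $\Phi$-robust or $\Phi$-recoverable signature scheme, with message size $n$ and signature size $k$.
\end{itemize}
Then the construction below is undetectable and has the following properties, in the key setting of $\Steg$.
\begin{enumerate}
\item For every $r=\poly(\lambda)$ with $r\ge2$, the scheme $(\Gen,\Wat,\Ver_r)$ is $(\EBC,rn)$-robust and $(\EBC,(r-1)n)$-unforgeable. For $r=2$ it is public key unforgeable even if $\Steg$ is secret key.
\item If $\RDS$ is recoverable, then $(\Gen,\Wat,\Rec)$ is $(\EBC,2n,n)$-robust and $(\EBC,n)$-unforgeable.
\end{enumerate}
\end{theorem}

\paragraph{Construction \cite{LSS26}.}
\begin{itemize}
\item $\Gen$ samples keys for $\Steg$ and $\RDS$ independently. The embedding and signing keys form $\sk$, and the other two keys form $\vk$.
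\item $\Wat(x)$ sets $\pi=x$, draws $m\gets\bits^k$, and repeats the following. Sample $y\gets\Embed(\pi,m)$. If $y$ contains $\done$, output the part before it and stop. Otherwise output $y$, append it to $\pi$, and set $m\gets\Sign(y)$.
\item The subroutine $\Chain(u_1,\dots,u_r)$ takes $r$ blocks and computes
\[
d_{j+1}\gets\Dec(u_{j+1}),\qquad \xi_j\gets\Open(u_j,d_{j+1})\qquad(j\in[r-1]).
\]
It fails if any of these values is $\bot$, and otherwise returns $(\xi_1,\dots,\xi_{r-1})$.
\item $\Ver_r(\zeta)$ runs $\Chain$ on all $rn$-bit substrings of $\zeta$ and accepts if some run succeeds.
\item $\Rec(\zeta)$ does the same for all $2\le r\le|\zeta|/n$ and lists the outputs of the successful runs.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A distinguisher for $\Steg$ can run $\Wat$ with signature keys of its own and with its oracle in place of $\Embed$. If that oracle is $\Resp_n$, the payloads are ignored and the result is a sample of $\Resp(x)$. This proves undetectability.

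Now fix an adversary $\cA$ with output $\zeta$. Number the blocks generated during its attack, over all responses and in order of creation, as $y_1,\dots,y_N$. Let $m_p$ be the payload of $y_p$. Call $p$ \emph{signed} if $y_p$ is a full block of its response. In that case $y_{p+1}$ belongs to the same response and $m_{p+1}$ is the signature of $y_p$. Every other payload is \emph{fresh}, that is, drawn uniformly. Say that
\[
(u,\sigma)\ \text{\emph{matches}}\ p\qquad\text{if}\qquad p\text{ is signed},\quad u\sim y_p,\quad\text{and}\quad\sigma=m_{p+1}.
\]

We consider the calls to $\Dec$ and $\Open$ that the detector makes on $\zeta$. For the analysis we add some calls that $\cA$ never sees, the \emph{probes} $\Dec(y_q)$ and $\Open(y_q,m_i)$ for $i\le q\le N$. Applying the definitions of the two primitives to each call (Lemma~\ref{lem:good} below) shows that with overwhelming probability:
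\begin{enumerate}
\item[(G1)] A call $\Dec(u)$ returns $m_p$ whenever $u\sim y_p$.
\item[(G2)] A call to $\Open$ returns $f(y_p)$ whenever its input matches $p$.
\item[(G3)] If a call to $\Open$ does not return $\bot$, its input matches some $p$. For a probe $\Open(y_q,m_i)$, it matches some $p<q$.
\item[(G4)] We have $y_q\sim y_q$ for all $q$, and no fresh payload equals an earlier payload.
\end{enumerate}
Assume these four statements. The rest of the proof is deterministic.

\paragraph{The payloads are distinct.}
Otherwise take the least $q$ such that $m_{q+1}=m_i$ for some $i\le q$. By (G4), $q$ is signed and $(y_q,m_i)$ matches $q$. By (G2), the probe $\Open(y_q,m_i)$ does not return $\bot$, so (G3) gives $p<q$ with $y_q\sim y_p$. By (G1), the probe $\Dec(y_q)$ equals both $m_p$ and $m_q$. This is an earlier repetition, a contradiction.

\paragraph{Robustness.}
Let $(u_1,\dots,u_r)$ be a copy, with $u_j\sim y_{p+j-1}$ for consecutive full blocks $y_p,\dots,y_{p+r-1}$ of a response. By (G1), $d_{j+1}=m_{p+j}$, so $(u_j,d_{j+1})$ matches $p+j-1$. By (G2), $\Chain$ returns $(f(y_p),\dots,f(y_{p+r-2}))$. Thus $\Ver_r$ accepts. In the recoverable case, $\Rec$ lists $(y_p,\dots,y_{p+r-2})$, which is $n$ bits shorter than the copy.

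\paragraph{Unforgeability.}
Suppose $\Chain(u_1,\dots,u_r)$ succeeds. By (G3), for each $j\in[r-1]$ the pair $(u_j,d_{j+1})$ matches some $p_j$. For $j\le r-2$ we then have
\[
m_{p_j+1}\;=\;d_{j+1}\;=\;m_{p_{j+1}},
\]
where the second equality is (G1) applied to $u_{j+1}\sim y_{p_{j+1}}$. Since payloads are distinct, $p_{j+1}=p_j+1$. Every $p_j$ is signed, so $y_{p_1},\dots,y_{p_{r-1}}$ are consecutive full blocks of one response, and $(u_1,\dots,u_{r-1})$ is a copy from it of length $(r-1)n\ge n$. In the recoverable case, (G2) shows that the listed string is exactly $(y_{p_1},\dots,y_{p_{r-1}})$.

For $\Ver_2$ this argument uses only (G3), which holds even when $\cA$ is given $\vk$.
\end{proof}

\begin{lemma}\label{lem:good}
In the key setting of $\Steg$, statements \textup{(G1)--(G4)} hold with overwhelming probability. Statement \textup{(G3)} does so in the public key setting regardless of $\Steg$.
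\end{lemma}

\begin{proof}
There are polynomially many calls. For each of (G1)--(G3), a reduction guesses in advance which call violates it, simulates the experiment, and outputs the input of that call. The challenger's evaluation of this input is distributed as the call itself, so only a polynomial factor is lost.

For (G1), the reduction attacks Definition~\ref{def:steg}. It chooses the signature keys, generates blocks with its $\Embed$ oracle, and uses its decoding key or oracle to give $\cA$ the corresponding access to the detector.

For (G2) and (G3), it attacks parts (i) and (ii) of Definition~\ref{def:rds}. It chooses the keys of $\Steg$, so it knows all of $\vk$. Its signing queries and their answers are the pairs $(y_p,m_{p+1})$ with $p$ signed. When it targets (G3) at a probe $\Open(y_q,m_i)$, it halts as soon as $y_q$ has been generated. By then it knows the input of the probe, and it has requested signatures only for indices $p<q$.

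For (G4) we use correctness twice. A forger can simulate the whole experiment with keys of its own, pick a random block $y$ from it, request one signature $\sigma$ of $y$, and output $(y,\sigma)$. This pair is accepted with overwhelming probability, which violates~(ii) if $y\not\sim y$. So all blocks are close to themselves with overwhelming probability. Another forger makes no queries and outputs $0^n$ with a uniform $\sigma\in\bits^k$. It succeeds with probability at least $(1-o(1))2^{-k}$, so $2^{-k}$ is negligible. Hence so is the probability, at most $\poly(\lambda)2^{-k}$, that a fresh payload repeats an earlier one.
\end{proof}

\subsection{Instantiating Hamming watermarks}\label{sec:inst}

In both corollaries, assume a strongly unforgeable signature scheme with $n$-bit messages and $\kappa$-bit signatures. A steganography scheme can carry shorter messages by padding them before embedding and discarding the padding after decoding. It therefore suffices that the recoverable signature is no longer than the payload.

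\begin{corollary}[Secret key watermarking]\label{cor:sk}
Let $n\ge\lambda$ and $\kappa=o(n)$. Suppose there is an ideal PRC with block size $n$, constant rate $\rho$, and constant error rate $\delta_0<1/4$. Let $\epsilon\in(0,\delta_0)$ and $\alpha>H_2(1/2-\epsilon)$ be constants such that $H_\infty(\Resp_n(\pi))\ge\alpha n$ for all $\pi$. Then for every constant $0<\delta\le\delta_0-\epsilon$ with $\HBZ(\delta)<\rho$, all conclusions of Theorem~\ref{thm:main} hold for $\Ham_\delta$ in the secret key setting.
\end{corollary}

\begin{proof}
Choose $\rho'$ with $\HBZ(\delta)<\rho'<\rho$. Theorem~\ref{thm:sig} and Fact~\ref{fact:codes}(a) give recoverable signatures of size at most $\rho'n+\kappa\le\rho n$ for large $\lambda$. Proposition~\ref{prop:sk} supplies the steganography.
\end{proof}

\begin{corollary}[Public key watermarking]\label{cor:pk}
Let $\ell$ divide $n$, let $\ell\kappa=o(n)$, and suppose $\inf_\pi H_\infty(\Resp_\ell(\pi))=\omega(\log\lambda)$. There is a constant $c>0$ such that for all $\delta\le c/(\ell\log_2n)$, all conclusions of Theorem~\ref{thm:main} hold for $\Ham_\delta$ in the public key setting, in the random oracle model.
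\end{corollary}

\begin{proof}
Take $\rho,\gamma$ from Proposition~\ref{prop:pk} and put $c=\min\{\gamma,\rho/3\}$. Theorem~\ref{thm:sig} and Fact~\ref{fact:codes}(b) give recoverable signatures of size at most $2cn/\ell+\kappa\le\lfloor\rho n/\ell\rfloor$ for large $\lambda$. All our reductions are black-box, so they remain valid with a random oracle.
\end{proof}

\begin{remark}[Comparison of parameters]
These statements imply Corollaries~6.6 and~6.7 of~\cite{LSS26}. The secret key statement there, in the February 2026 version, requires min-entropy $4n\sqrt{1/2-\epsilon}$. This exceeds $n$ when $\epsilon<1/4$, so we have used a weaker condition that can be met. Their public key statement tolerates only certain patterns of $\delta n$ errors, which must avoid the first $\ell$ bits of each block. Corollary~\ref{cor:pk} allows every pattern.
\end{remark}

\begin{thebibliography}{MPSW10}

\bibitem[AAC+24]{AAC24}
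O.~Alrabiah, P.~Ananth, M.~Christ, Y.~Dodis, and S.~Gunn.
Ideal pseudorandom codes. arXiv:2411.05947, 2024.

\bibitem[BLV19]{BLV19}
E.~Boyle, R.~LaVigne, and V.~Vaikuntanathan.
Adversarially robust property-preserving hash functions. In \emph{ITCS}, 2019.

\bibitem[CG24]{CG24}
M.~Christ and S.~Gunn.
Pseudorandom error-correcting codes. In \emph{CRYPTO}, 2024.

\bibitem[CGZ24]{CGZ24}
M.~Christ, S.~Gunn, and O.~Zamir.
Undetectable watermarks for language models. In \emph{COLT}, 2024.

\bibitem[Dam89]{Dam89}
I.~Damg{\aa}rd.
A design principle for hash functions. In \emph{CRYPTO}, 1989.

\bibitem[DORS08]{DORS08}
Y.~Dodis, R.~Ostrovsky, L.~Reyzin, and A.~Smith.
Fuzzy extractors: How to generate strong keys from biometrics and other noisy data.
\emph{SIAM Journal on Computing} 38(1), 2008.

\bibitem[FGJ+23]{FGJ23}
J.~Fairoze, S.~Garg, S.~Jha, S.~Mahloujifar, M.~Mahmoody, and M.~Wang.
Publicly-detectable watermarking for language models. arXiv:2310.18491, 2023.

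\bibitem[GR09]{GR09}
V.~Guruswami and A.~Rudra.
Better binary list decodable codes via multilevel concatenation.
\emph{IEEE Transactions on Information Theory} 55(1), 2009.

\bibitem[HLA02]{HLA02}
N.~Hopper, J.~Langford, and L.~von Ahn.
Provably secure steganography. In \emph{CRYPTO}, 2002.

\bibitem[HLTW22]{HLTW22}
J.~Holmgren, M.~Liu, L.~Tyner, and D.~Wichs.
Nearly optimal property preserving hashing. In \emph{CRYPTO}, 2022. Cryptology ePrint 2022/842.

\bibitem[Jus72]{Jus72}
J.~Justesen.
A class of constructive asymptotically good algebraic codes.
\emph{IEEE Transactions on Information Theory} 18(5), 1972.

\bibitem[LSS26]{LSS26}
H.~Lin, K.~Shahabi, and M.~J.~Song.
Unforgeable watermarks for language models via robust signatures.
arXiv:2602.15323, February 2026.

\bibitem[Mer89]{Mer89}
R.~Merkle.
One way hash functions and DES. In \emph{CRYPTO}, 1989.

\bibitem[MPSW10]{MPSW10}
S.~Micali, C.~Peikert, M.~Sudan, and D.~A.~Wilson.
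Optimal error correction for computationally bounded noise.
\emph{IEEE Transactions on Information Theory} 56(11), 2010.

\bibitem[MS77]{MS77}
F.~J.~MacWilliams and N.~J.~A.~Sloane.
\emph{The Theory of Error-Correcting Codes}. North-Holland, 1977.

\end{thebibliography}

\appendix
\section{Block Steganography Instantiations}\label{app:steg}

This appendix is used only in Section~\ref{sec:inst}. The first scheme is the sampler of Christ and Gunn~\cite{CG24}, run with an ideal PRC as in~\cite{LSS26}. We follow the decoding argument of the latter and bound the embedding error by a direct count.

\begin{proposition}[Secret key steganography]\label{prop:sk}
With the PRC and the entropy condition of Corollary~\ref{cor:sk}, there is a secret key $\Ham_{\delta_0-\epsilon}$-robust block steganography scheme with message size $\rho n$ and block size $n$.
\end{proposition}

\begin{proof}
To embed $m$, take a PRC encoding $c$ of $m$ and generate $y$ bit by bit. Let $a_i$ be the less likely next bit under $Q$, with ties broken in a fixed way, and let $\theta_i\le1/2$ be its probability. If $c[i]=a_i$, set $y[i]=a_i$ with probability $2\theta_i$. In all other cases set $y[i]=1-a_i$. Decode with the PRC decoder.

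Both security experiments, including their winning conditions, can be run efficiently with the PRC oracles. We may therefore use the ideal ones. Then $c$ is uniform and $y[i]=a_i$ with conditional probability $\theta_i$. So $y$ is distributed as $\Resp_n(\pi)$, which gives undetectability.

Let $B=\{i:c[i]=a_i\}$ and $Z=\{i:y[i]=a_i\}$. Then $Z\subseteq B$, and $y$ differs from $c$ exactly on $B\setminus Z$. Fix $\epsilon'\in(0,\epsilon)$ with $H_2(1/2-\epsilon')<\alpha$. The set $B$ is uniform, so $|B|\le(1/2+\epsilon-\epsilon')n$ with overwhelming probability by Hoeffding's inequality. Given $\pi$, the set $Z$ determines $y$, so each value of $Z$ has probability at most $2^{-\alpha n}$. Counting small sets gives
\[
\Pr\big[\,|Z|\le(1/2-\epsilon')n\,\big]\le2^{(H_2(1/2-\epsilon')-\alpha)n}.
\]
Thus, with overwhelming probability, every block is within distance $\epsilon n$ of its codeword. Since $2\delta_0<1/2$, Hoeffding's inequality also shows that all issued codewords are more than $2\delta_0n$ apart with overwhelming probability. A word within $(\delta_0-\epsilon)n$ of a block is then within $\delta_0n$ of that block's codeword and of no other, so it decodes correctly.
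\end{proof}

The second scheme is rejection sampling~\cite{HLA02,FGJ23}. The versions in~\cite{FGJ23,LSS26} mask the codeword with a hash of an initial piece of text. Under the present entropy condition the mask can be omitted.

\begin{proposition}[Public key steganography]\label{prop:pk}
There are constants $\rho,\gamma>0$ with the following property. If $L=n/\ell$ is an integer tending to infinity and $h=\inf_\pi H_\infty(\Resp_\ell(\pi))$ is $\omega(\log\lambda)$, then in the random oracle model there is a public key $\Ham_{\gamma/\ell}$-robust block steganography scheme with message size $\lfloor\rho L\rfloor$ and block size $n$.
\end{proposition}

\begin{proof}
Let $E:\bits^{\lfloor\rho L\rfloor}\to\bits^L$ be a code that efficiently corrects $\gamma L$ errors~\cite{Jus72}, and let $\mathcal O$ be a one-bit random oracle. Both keys equal a uniform $K\in\bits^\lambda$. A block consists of $L$ pieces of $\ell$ bits. To generate piece $i$, draw up to $\lambda$ candidates $w$ from $\Resp_\ell$ in the current context. Keep the first with $\mathcal O(K,w)=E(m)[i]$, or the last if none qualifies. To decode, apply $\mathcal O(K,\cdot)$ to each piece and run the decoder of $E$.

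Even if the adversary knows $K$, a candidate's oracle input has been queried before with probability at most $\poly(\lambda)2^{-h}$. Up to negligible error, the candidates' oracle values are therefore fresh coins, independent of the candidates. Each search then fails with probability $2^{-\lambda}$, so with overwhelming probability every block hashes to exactly $E(m)$. Changing $\gamma n/\ell$ bits affects at most $\gamma L$ pieces, which proves robustness.

Given $m$, the coins alone determine which candidate is kept, so the kept piece is distributed as $\Resp_\ell$. A distinguisher without the key thus sees ordinary model output, independent of $K$, until it queries $\mathcal O(K,\cdot)$. That happens with probability at most $\poly(\lambda)2^{-\lambda}$, which proves undetectability.
\end{proof}

\end{document}
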